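# The Computational Price of Ill-Conditioning in Joint Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ groups of $n$ Gaussian samples in $\mathbb R^p$. Their inverse covariances have eigenvalues in $[1,\kappa]$ and lie in an unknown $r$ dimensional subspace of the $l$ dimensional space of symmetric matrices. The error bound of Soloveychik and Wiesel for this model exceeds their Cramér–Rao bound by a factor $\kappa^4$. We ask how much of this factor can be removed when the error is measured in the Fisher metric and the estimates must themselves span at most $r$ dimensions. For $n\ge C(p+\log K)$, an exhaustive search attains the Cramér–Rao order $r(l+K)/n$ regardless of $\kappa$, and a truncated SVD loses at most a factor of order $\kappa^2$. We prove that, unless NP = RP, no polynomial time estimator of this kind replaces $\kappa^2$ by $\kappa^{2-\varepsilon}$. This holds even for diagonal matrices, and even if arbitrary polynomial factors in $p$ and $K$ are allowed. Under the same assumption, for every integer $t\ge1$ and every $\varepsilon>0$ there is a constant $r$ for which polynomial time estimates spanning $r^{t+1-\varepsilon}$ dimensions cannot bring the power of $\kappa$ below $1/t$.

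## I. Introduction

When several Gaussian populations are related, their inverse covariances can be estimated jointly. Much of the literature assumes a common sparsity pattern [3], [4]. Soloveychik and Wiesel [1] assume only that the $K$ inverse covariances lie in one unknown subspace of dimension $r$, as they did for covariances in [2]. Their aim is to find this subspace and then estimate within it. They propose a convex program, JICE, and compare it with a Cramér–Rao bound (CRB).

The two bounds of [1] agree in their dependence on the dimensions, but not in their dependence on the spectrum. Put $l=p(p+1)/2$ and let all eigenvalues lie in $[1,\kappa]$. The explicit lower bound on the squared error is of order $r(l+K)/n$. The upper bound [1, Corollary 1] is of order $\kappa^4r(l+K)/n$ for $n\ge2p$.

Part of this discrepancy comes from the Frobenius norm, which depends on the units of measurement although the model does not. We use the Fisher metric instead. It is the local form of the Kullback–Leibler divergence, and in it the CRB does not involve $\kappa$. The upper bound of [1] still carries the factor $\kappa^4$.

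Our goal is to find the best power of $\kappa$ for estimators that actually produce an $r$ dimensional structure. With unlimited computation it is $0$. In polynomial time it is exactly $2$, unless NP = RP. We also show that a positive power remains necessary in polynomial time when the output dimension may be any fixed power of $r$.

The closest earlier result is due to Zhang, Wainwright and Jordan [5]. Assuming NP $\not\subset$ P/poly, they showed that polynomial time sparse regression must pay for a small restricted eigenvalue if its output is to be exactly as sparse as the truth. We borrow their strategy of hiding a combinatorial solution in directions which the data barely see.

Hardness is also known for weighted low-rank approximation [6], for matrix completion [7]–[9], and for rank problems over finite fields [10]. These results do not apply here, for two reasons. First, their weights or constraints are a free part of the input. Here the unknown matrices determine their own noise levels, so the pattern of poorly observed directions must itself have low rank and is counted in $r$. Second, the large rank gaps of [8], [9] require a positive semidefinite or entrywise bounded completion, while an estimator may put very large values of either sign in the poorly observed directions.

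On the statistical side, Law, Ritov, Zhang and Zhu [11] used real algebraic geometry to bound the prediction risk of rank-constrained least squares under any design, up to a logarithmic factor. Our condition-free bound is in the same spirit. We avoid the logarithm by passing to the complex variety.

Section II defines the problem. Section III contains the lower bounds, and Section IV the estimators against which they are measured. The theorems are proved in the Appendix.

We identify the symmetric $p\times p$ matrices with $\mathbb R^l$ isometrically. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $[N]=\{1,\dots,N\}$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute. For $T\succ0$ put $\|A\|_T=\|T^{-1/2}AT^{-1/2}\|_F$. For all vectors $f,g$,
$$|f^\top Ag|\le\|A\|_T\,(f^\top Tf)^{1/2}(g^\top Tg)^{1/2}.\tag{1}$$

## II. Problem Formulation and Examples

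Let $K\ge l\ge r$. We observe independent vectors
$$x_k^i\sim\mathcal N(0,T_k^{-1}),\qquad i\in[n],\ k\in[K],$$
with sample covariances $S_k$. Let $Y$ be the $l\times K$ matrix with columns $T_1,\dots,T_K$. A *model* with parameters $(p,K,r,\kappa)$ is a family satisfying
$$\operatorname{rank}Y\le r,\qquad I\preceq T_k\preceq\kappa I\quad(k\in[K]).$$
The loss of an estimate $\widehat Y=[\widehat T_1,\dots,\widehat T_K]$ is
$$\mathcal L(\widehat Y,Y)=\sum_{k=1}^K\|\widehat T_k-T_k\|_{T_k}^2 .$$
It is invariant under invertible linear changes of the variables. On every model it is at most $\|\widehat Y-Y\|_F^2$.

**Definition.** Let $\alpha\ge0$. An estimator *attains the exponent $\alpha$ with dimension $s$* on a class of models if the following holds for some constant $C_0$. For every model in the class and every
$$n\ge C_0(pK)^{C_0}\kappa^\alpha,$$
with probability at least $2/3$ we have $\operatorname{rank}\widehat Y\le s$ and $\mathcal L(\widehat Y,Y)\le1$. Here $s$ may depend on $r$ and $p$.

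An estimator is *efficient* if it is a randomized algorithm which receives the integers $p,K,r,\kappa,n$, reads binary digits of the samples, and returns rational matrices in time polynomial in $p,K,n,\kappa$.

Any guarantee $\mathcal L\le\operatorname{poly}(p,K)\kappa^\alpha/n$ that holds with probability $2/3$ for all $n\ge\operatorname{poly}(p,K)$ gives the exponent $\alpha$. Three examples illustrate the definitions.

- **Diagonal structure.** If all matrices are diagonal, $Y$ is in effect a positive $p\times K$ matrix of low rank. The loss is the sum of the squared relative errors of its entries.
- **Inverse sample covariances.** The loss of $\widehat T_k=S_k^{-1}$ has a distribution which does not depend on the model. This estimator attains the exponent $0$, but with dimension $l$, so it finds no structure.
- **JICE.** The bound stated in [1] corresponds to the exponent $4$. It comes with no guarantee on the dimension of the output.

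By the second example, a lower bound on the exponent must restrict the output dimension.

## III. Lower Performance Bounds

### A. The Cramér–Rao Benchmark

The $l\times K$ matrices of rank $r$ form a manifold of dimension
$$D=r(l+K-r).$$
The Fisher information in a direction $[\Delta_1,\dots,\Delta_K]$ equals $\frac n2\sum_k\|\Delta_k\|_{T_k}^2$. Taking the trace of the CRB of [1] in this metric gives
$$\mathbb E\,\mathcal L(\widehat Y,Y)\ge 2D/n\tag{2}$$
for unbiased estimators, at points of rank $r$.

### B. Bounds for Efficient Estimators

**Theorem 1.** *Assume NP $\ne$ RP. No efficient estimator attains an exponent $\alpha<2$ with dimension $r$. For every fixed $\varepsilon>0$, this holds already on diagonal models with $r\le p^\varepsilon$.*

Penalized methods such as JICE may overestimate the dimension. The next result allows for this.

**Theorem 2.**

*(a) Assume NP $\neq$ RP. For every integer $t\ge1$ and every $\varepsilon>0$ there is a constant $r$ such that, on models with this $r$, no efficient estimator attains an exponent $\alpha<1/t$ with dimension $r^{t+1-\varepsilon}$.*

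*(b) Assume that NP is not contained in randomized quasi-polynomial time. For every $A\ge1$ and $0<\varepsilon<1/2$, no efficient estimator attains the exponent $0$ on all models with dimension $r^A\,2^{(\log p)^{1/2-\varepsilon}}$.*

Both theorems cover JICE, with or without its bias removal step, under any implementation and tuning rule that run in polynomial time. On some models either its output dimension exceeds the stated value, or it pays the stated dependence on $\kappa$.

### C. The Reduction

From an instance of a hard problem we compute *public* matrices $T_k^\circ$, which need not have low rank. If the instance has a solution, their samples are statistically indistinguishable from those of a genuine model. If it has none, no low dimensional family is close to them.

**Lemma 1.** *Fix positive integers $\mu,\nu$. Suppose that each instance of a promise problem determines integers $p,K_0,r,s,M$ with $r\le l$ and $M\ge2pK_0$. Suppose that for each integer $\Lambda\ge M$ it also determines rational $p\times p$ matrices $T_1^\circ,\dots,T_{K_0}^\circ\succ0$. Let all these be computable in time polynomial in $M$ and $\log\Lambda$, and assume:*

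*(Y) For a yes-instance there are $T_1,\dots,T_{K_0}$ spanning at most $r$ dimensions, with*
$$I\preceq T_k\preceq M\Lambda^\nu I,\qquad\sum_k\|T_k-T_k^\circ\|_{T_k^\circ}^2\le M\Lambda^{-\mu}.$$

*(N) For a no-instance, any symmetric matrices $\widehat T_k$ with $\|\widehat T_k-T_k^\circ\|_{T_k^\circ}\le1/M$ for all $k$ span more than $s$ dimensions.*

*Suppose an efficient estimator attains an exponent $\alpha<\mu/\nu$ with dimension $s$ on the models formed by repeating the matrices in (Y). Then the problem has a randomized algorithm with one-sided error and running time $M^{O(1)}$. If $\alpha=0$, then $\nu$ may depend on the instance, and the running time is $M^{O(\nu)}$. The implied constants may depend on the estimator and on the fixed parameters.*

*Proof.* Repeat each group $4M^2$ times, so that $K=4M^2K_0\ge l$. Write $Y^\circ$ for the repeated public family. We may take $C_0$ to be an integer and $\alpha$ to be rational. Put
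$$\kappa=M\Lambda^\nu,\qquad n=\lceil C_0(pK)^{C_0}\kappa^\alpha\rceil,\qquad\zeta^2=4M^3\Lambda^{-\mu}.$$
Since $\alpha\nu<\mu$, taking $\Lambda$ to be a sufficiently large fixed power of $M$ gives $n\zeta^2\le1/100$. When $\alpha=0$, this power does not depend on $\nu$.

Draw $n$ samples per group from $Y^\circ$ and run the estimator for its allotted time. The polynomially many digits it can read can be generated in polynomial time, within total variation distance $1/100$. Accept if
$$\operatorname{rank}\widehat Y\le s\quad\text{and}\quad\mathcal L(\widehat Y,Y^\circ)\le4 .$$
Both conditions are checked in rational arithmetic. If they hold, some copy of each original group has error at most $1/M$. By (N), a no-instance is never accepted.

For a yes-instance let $Y$ be the repeated family from (Y), so that $\mathcal L(Y,Y^\circ)\le\zeta^2$. Let $1+\xi$ run over the eigenvalues of all the matrices $(T_k^\circ)^{-1}T_k$. Then $|\xi|\le\zeta\le1/10$. The Kullback–Leibler divergence between the two laws of the data is
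$$\frac n2\sum_\xi\bigl(\xi-\log(1+\xi)\bigr)\le\frac{n\zeta^2}2\le\frac1{200}.$$
By Pinsker's inequality their total variation distance is at most $1/20$. Hence, with probability above $1/2$, the output has rank at most $s$ and satisfies $\mathcal L(\widehat Y,Y)\le1$. Since $T_k\preceq(1+\zeta)T_k^\circ$, this implies
$$\mathcal L(\widehat Y,Y^\circ)^{1/2}\le(1+\zeta)+\zeta<2,$$
and the instance is accepted. ∎

The same proof covers a procedure that returns only a rational subspace containing good estimates. The algorithm then fits the public matrices within that subspace by least squares in the norms $\|\cdot\|_{T_k^\circ}$.

For Theorem 1 the solution is hidden in diagonal entries of size $\Lambda$, which gives $(\mu,\nu)=(2,1)$. For Theorem 2 it is hidden in off-diagonal blocks across $t$ scales, which gives $(\mu,\nu)=(1,t)$.

## IV. Upper Performance Bounds

### A. The Truncated SVD

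Let $\widetilde Y$ have columns $\frac{n-p-1}nS_k^{-1}$, and let $\widehat Y$ be its SVD truncated at rank $r$. Up to normalization and the choice of the truncation level, this is the method of [2] applied to inverses, which serves as a baseline in [1]. Its analysis uses standard tools.

**Theorem 3.** *On every model with $n\ge C(p+\log K)$, with probability at least $0.9$,*
$$\mathcal L(\widehat Y,Y)\le\|\widehat Y-Y\|_F^2\le C\kappa^2\,\frac{r(l+K)}n .$$

Computing the truncation in factored form to polynomial precision makes this estimator efficient and keeps its rank at most $r$.

### B. A Likelihood Search

Take two disjoint subsamples of size $m=\lfloor n/2\rfloor$ in each group. Let $S_k'$ be the sample covariance of the first. For $Y'=[T_1',\dots,T_K']$ put
$$A_k(Y')=S_k'^{1/2}T_k'S_k'^{1/2},\qquad|Y'|^2=\sum_k\|A_k(Y')\|_F^2,$$
and define
$$\mathcal C=\{Y':\operatorname{rank}Y'\le r,\ \ \tfrac12I\preceq A_k(Y')\preceq2I\text{ for all }k\}.$$
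Choose a maximal subset of $\mathcal C$ whose points are at least $\sqrt{D/m}$ apart in the norm $|\cdot|$. Let $\widehat Y$ maximize the likelihood of the second subsample over this finite set. If $\mathcal C$ is empty, return identity matrices.

**Theorem 4.** *Let $T_1,\dots,T_K\succ0$ span at most $r$ dimensions, with no bound on their eigenvalues. If $n\ge C(p+\log K)$, then with probability at least $0.9$,*
$$\mathcal L(\widehat Y,Y)\le CD/n .$$

This matches (2) up to an absolute constant. Theorems 1, 3 and 4 combine as follows.

**Corollary 1.** *The exponent $0$ is attained with dimension $r$. Unless NP = RP, the least exponent attained with dimension $r$ by an efficient estimator is exactly $2$.*

## V. Conclusion

For $n\ge C(p+\log K)$, ill-conditioning has no statistical cost in the Fisher metric. Unless NP = RP, it costs a factor $\kappa^{2-o(1)}$ in the worst case to every polynomial time method that returns an $r$ dimensional structure. For such methods the power $4$ in [1] can be lowered to $2$ and no further.

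The hard models have $\kappa$ at least a large power of $pK$, so the lower bounds say nothing about well conditioned families. They also concern the Fisher metric, not the Frobenius loss. We do not know whether the trade-off between dimension and exponent in Theorem 2(a) is sharp.

## Appendix

### Proof of Theorem 1

We reduce from positive 1-in-3 SAT, which is NP-complete [12]. An instance is a nonempty list of triples $\tau=\{i,j,k\}\subset[N]$. The question is whether some $v\in\{\pm1\}^{\{0,\dots,N\}}$ satisfies
$$v_0+v_i+v_j+v_k=0\quad\text{for every triple}.\tag{3}$$
A solution can be normalized so that $v_0=1$.

**Relations and templates.** Introduce *working coordinates* $a_i,b_i,c_i,g_i,h_i$ for $0\le i\le N$, and $e_\tau,e_\tau'$ for each triple. Consider the relations
$$\begin{aligned}
c_i&=a_i+b_i,& g_i&=a_0+b_i,& h_i&=a_i+b_0,\\
e_\tau&=h_i+a_j,& e'_\tau&=e_\tau+a_k,& b_0&=e'_\tau+a_0 ,
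\end{aligned}\tag{4}$$
where the second line is imposed for each $\tau=\{i<j<k\}$. A solution $v$ of (3) gives a plane $P_v$ of solutions of (4), parametrized by $(a,b)=(\xi v,\eta v)$.

A *template* is a set $\Omega$ of working coordinates together with a set $\mathcal B$ of vectors supported in $\Omega$. There are two kinds.

- Each relation gives a *plane template*. Here $\Omega$ consists of its three coordinates, with the left side listed first, and $\mathcal B=\{(1,1,0),(1,0,1)\}$.
- The *line templates* have $\Omega$ equal to one of
$$\{a_0,b_0,\dots,b_N\},\quad\{b_0,a_0,\dots,a_N\},\quad\{a_0,c_0,\dots,c_N\},\quad\{a_0,g_i,h_i\}\ \ (i\in[N]).$$
Here $\mathcal B$ contains only the unit vector of the first listed coordinate.

Suppose $v$ solves (3) and $v_0=1$. Then every $w\in\mathcal B$ agrees on $\Omega$ with some $\bar w\in P_v$ with $\|\bar w\|_\infty\le6$. For the line templates take $(\xi,\eta)=(1,0)$, $(0,1)$, $(1,-1)$ and $(1,-v_i)$, respectively. For a plane template, the two summands are $\pm\xi$ and $\pm\eta+m\xi$ in some order, with $|m|\le3$. The prescribed values are therefore reached with $|\xi|\le1$ and $|\eta|\le3$. Every coordinate is at most $3|\xi|+|\eta|$ in absolute value.

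**Public matrices.** Number the templates $(\Omega_j,\mathcal B_j)$, $j\in[J]$. Add $J+1$ *anchor* coordinates, numbered $0,\dots,J$, on which all $w$ and all elements of $P_v$ are set to zero. Let $u_0$ be the all-ones vector. For $j\ge1$, let $u_j$ be the indicator of anchor $j$ together with the working coordinates outside $\Omega_j$.

Template $j$ contributes the diagonal matrices with diagonals
$$y_j=\Lambda u_j+8u_0,\qquad y_j+u_m\ \ (0\le m\le J,\ m\ne j),\qquad y_j+w\ \ (w\in\mathcal B_j).\tag{5}$$
Let $K_0$ be their total number, and put $r=s=J+3$. Append copies of anchor $0$ until $r\le p^\varepsilon$. These copies are ignored in the proof of (N). Take $M=CpK_0$ with $C$ large.

**Property (Y).** Replace every $w$ in (5) by $\bar w$. The resulting vectors lie in $P_v+\operatorname{span}(u_0,\dots,u_J)$, which has dimension at most $r$. Their entries lie in $[2,\Lambda+14]$. Only entries of size at least $\Lambda$ have changed, each by at most $6$. The sum in (Y) is thus at most $36pK_0\Lambda^{-2}$, and (Y) holds with $\mu=2$, $\nu=1$.

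**Property (N).** Suppose that matrices $\widehat T_k$ span at most $J+3$ dimensions and are within $\delta=1/M$ of the public ones. We construct a solution of (3).

By (1), their diagonals approximate the vectors (5) with entrywise relative error at most $\delta$. Let $L$ be the span of these diagonals, so that $\dim L\le J+3$. Let $X\subset L$ consist of the vectors vanishing on all anchors. Put $\gamma=J\delta$, which is as small as we wish by the choice of $M$.

Fix a template $j$, and denote the approximations of its vectors (5) by $\hat y$, $\hat y_m$, $\hat y_w$. Any linear combination of them can be written as
$$x=\theta\hat y+\sum_m\theta_m(\hat y_m-\hat y)+\sum_w\phi_w(\hat y_w-\hat y).$$
Let $\sigma$ be the sum of the absolute values of all these coefficients. On the coordinates where $u_j=0$,
$$x=(8\theta+\theta_0)u_0+\sum_{m\ne0,j}\theta_mu_m+\sum_w\phi_ww+O(\delta\sigma)$$
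entrywise. On anchor $j$ the value of $x$ is $\Lambda(\theta+O(\delta\sigma))$, because $\Lambda\ge1/\delta$.

Suppose $x$ vanishes on the anchors. Anchor $j$ gives $\theta=O(\delta\sigma)$. Anchor $0$ then gives $\theta_0=O(\delta\sigma)$, and anchor $m$ gives $\theta_m=O(\delta\sigma)$. Hence $\sigma\le\|\phi\|_1+O(\gamma\sigma)$, and so
$$\sigma\le2\|\phi\|_1,\qquad x|_{\Omega_j}=\sum_w\phi_ww+O(\gamma\|\phi\|_1),\qquad\|\phi\|_1=O(\|x\|_\infty).\tag{6}$$
The last bound holds because each $\phi_w$ is a coordinate of $\sum_w\phi_ww$. Taking $x=0$ shows that the $J+1+|\mathcal B_j|$ vectors of the template are linearly independent. This has two consequences.

1. The $J+3$ vectors of any plane template form a basis of $L$. By (6), $\dim X\le2$, and every $x\in X$ satisfies every relation in (4) up to $O(\gamma\|x\|_\infty)$.
2. The $J+2$ vectors of any line template have a nonzero combination $x$ vanishing on the $J+1$ anchors. On all coordinates of $\Omega_j$ except the first, this $x$ is $O(\gamma\|x\|_\infty)$.

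Each working coordinate is obtained from $(a,b)$ through at most three relations. Thus $\|x\|_\infty=O(\|(a,b)\|_\infty)$ on $X$.

The first two line templates now give elements of $X$ whose $(a,b)$ parts are
$$(v,0)+O(\gamma)\quad\text{and}\quad(0,v')+O(\gamma),$$
for some real vectors with $\|v\|_\infty=\|v'\|_\infty=1$. They form a basis of $X$. After scaling, every nonzero element of $X$ has $(a,b)=(\xi v,\eta v')+O(\gamma)$ with $\max(|\xi|,|\eta|)=1$.

The third line template gives such a pair with $\xi v+\eta v'=O(\gamma)$. Hence $v'=\pm v+O(\gamma)$, and we may take the plus sign. The template $\{a_0,g_i,h_i\}$ gives a pair with
$$\xi v_0+\eta v_i=O(\gamma),\qquad\xi v_i+\eta v_0=O(\gamma).$$
Eliminating the smaller of $\xi,\eta$ yields $v_0^2-v_i^2=O(\gamma)$. Since $\|v\|_\infty=1$, we get $|v_i|=1-O(\gamma)$ for all $0\le i\le N$.

Finally, apply (4) to the first basis vector. It gives $v_0+v_i+v_j+v_k=O(\gamma)$ for each triple. The corresponding sum of signs is an integer of size $O(\gamma)$, so it is zero. Thus the signs of $v$ solve (3), which proves (N). As $M$ is polynomial in the instance size, Lemma 1 completes the proof. ∎

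### Proof of Theorem 2

Call a graph *$g$-spread* if some probability distribution $\pi$ on its vertices gives every independent set mass less than $1/(2g)$. We use Huang's theorem in the weighted form established in [13, Section 3]:

*There is $c>0$ such that, for all large $q$ and $g=\lfloor2^{cq^{1/3}}\rfloor$, it is NP-hard to distinguish $q$-colorable graphs from $g$-spread graphs.*

Fix such $q$ and $g\ge q$, an integer $t\ge1$, and a graph on $[N]$ with edge set $E\neq\emptyset$. Let $d$ be the least positive integer with
$$d\ge4g\bigl(1+\log(g^td)\bigr).\tag{7}$$
Then $4g\le d=O(gt\log g)$. Put
$$r=7dq^t,\qquad s=dg^t-1 .$$
Call a quantity *moderate* if it is at most $N^{O(dt)}$, uniformly in $\Lambda$. We verify the hypotheses of Lemma 1 with $\mu=1$, $\nu=t$ and $M=N^{Cdt}$, for large $C$.

**Letters and words.** Let $f_0$ and $f_e$, $e\in E$, be the standard basis of $\mathbb R^{1+|E|}$. For $e=\{i<j\}$ put $f_{e,i}=f_e$ and $f_{e,j}=f_0-f_e$, so that
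$$f_{e,i}+f_{e,j}=f_0.\tag{8}$$
The *letters* are $f_0$ and the vectors $f_{e,v}$. A *word* is a tensor product of $d$ letters. It lies in $\mathbb R^m$, where $m=(1+|E|)^d$. A word *points to* a vertex $v$ if one of its letters has the form $f_{e,v}$. Write $o=f_0^{\otimes d}$.

For $v\in[N]$ let $\Gamma(v)$ be the square matrix with first column
$$f_0+\sum_{e=\{i<j\}}\frac{v-i}{j-i}\,f_e$$
and remaining columns $(v-i)(v-j)f_e$, $e=\{i<j\}$. Then $f_0^\top\Gamma(v)=(1,0,\dots,0)$ and $f_{e,v}^\top\Gamma(v)=0$. Split off the first column of its tensor power:
$$\Gamma(v)^{\otimes d}=[\,z_v\ \ W_v\,].$$
It follows that
$$o^\top z_v=1,\quad o^\top W_v=0,\qquad\varphi^\top[\,z_v\ \ W_v\,]=0\ \text{ if $\varphi$ points to $v$}.\tag{9}$$
The entries of $W_vW_v^\top$ are polynomials in $v$ of degree at most $4d$. These $N$ matrices therefore span at most $4d+1$ dimensions.

**Public matrices.** Let $p=m^t+d$, and note that $r\le l$. The groups are indexed by $(\mathbf v,\beta)\in[N]^t\times[d]$. For a family $x=(x_v)_{v\in[N]}$ in $\mathbb R^m$ and a fixed group, put
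$$x_{\mathbf v}=x_{v_1}\otimes\dots\otimes x_{v_t},\qquad G_j(x)=x_{v_1}\otimes\dots\otimes x_{v_{j-1}}\otimes W_{v_j}\otimes I_m^{\otimes(t-j)} .$$
With $e_\beta$ the unit vectors of $\mathbb R^d$ and $H=1+(N(1+|E|))^{dt}$, define
$$T_{\mathbf v,\beta}(x)=HI_p+\begin{pmatrix}\sum_{j=1}^t\Lambda^{t+1-j}G_j(x)G_j(x)^\top&x_{\mathbf v}e_\beta^\top\\ e_\beta x_{\mathbf v}^\top&0\end{pmatrix}.\tag{10}$$
The public matrices are $T^\circ_{\mathbf v,\beta}=T_{\mathbf v,\beta}(z)$. For $x=z$, and for any family of $0/1$ vectors, we have $\|x_{\mathbf v}\|\le H-1$. In these cases $HI_p$ plus the off-diagonal blocks is at least $I$, and so $I\preceq T_{\mathbf v,\beta}(x)\preceq M\Lambda^tI$.

**Property (Y).** Fix a proper $q$-coloring. For a color class $Q$ let
$$\xi_Q=f_0+\sum_{e=\{i<j\},\ j\in Q}f_e .$$
Let $v\in Q$. Since $Q$ is independent, $\xi_Q$ agrees with the first column of $\Gamma(v)$ at coordinate $0$ and at every edge containing $v$. At every other edge, $(v-i)(v-j)$ is a nonzero integer. Hence $\xi_Q=\Gamma(v)y$ for a vector $y$ with first entry $1$ and $\|y\|_\infty\le N$. Put $x_v=\xi_Q^{\otimes d}$. Then
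$$x_v=z_v+W_vy_v$$
with $y_v$ of moderate norm. We take the matrices $T_{\mathbf v,\beta}(x)$ as the true family.

The vectors $x_v$ take at most $q$ values. By (10), the true family spans a space of dimension at most
$$1+(4d+1)\sum_{j=1}^tq^{j-1}+dq^t\le r.$$

Fix a group. Replacing the factors $x_{v_i}$ by $z_{v_i}$ one at a time, from the left, gives
$$G_j(x)-G_j(z)=\sum_{i<j}G_i(z)R_{ij},\qquad x_{\mathbf v}-z_{\mathbf v}=\sum_{i\le t}G_i(z)R_i,$$
where all $R_{ij}$ and $R_i$ have moderate norm. Pad these matrices and vectors with $d$ zero rows, and set
$$F_j(x)=\Lambda^{(t+1-j)/2}(T^\circ)^{-1/2}G_j(x).$$
Since $T^\circ\succeq\Lambda^{t+1-j}G_j(z)G_j(z)^\top$, we have $\|F_j(z)\|_2\le1$. Moreover,
$$F_j(x)-F_j(z)=\sum_{i<j}\Lambda^{(i-j)/2}F_i(z)R_{ij},$$
$$(T^\circ)^{-1/2}(x_{\mathbf v}-z_{\mathbf v})=\sum_{i\le t}\Lambda^{(i-t-1)/2}F_i(z)R_i .$$
Both have norm at most a moderate multiple of $\Lambda^{-1/2}$. Together with $T^\circ\succeq I$, this gives a bound of the same form for $\|T_{\mathbf v,\beta}(x)-T^\circ\|_{T^\circ}$. Squaring and summing over the groups proves (Y).

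**Property (N).** We use the following lemma, which is proved after the theorem.

**Lemma 2.** *Let the graph be $g$-spread, and let $B\ge1$ satisfy $d\ge4g(1+\log(gB))$. Let $V$ be a finite dimensional real space with $B$ dimensional subspaces $V_v$, $v\in[N]$. Let $Z_\varphi$ be linear maps from $V$ to a Euclidean space, depending linearly on $\varphi\in\mathbb R^m$. Suppose that $Z_o$ is injective on each $V_v$, and that*
$$\|Z_\varphi h\|\le4^{-d}\|Z_oh\|$$
*whenever $h\in V_v$ and the word $\varphi$ points to $v$. Then $\dim V>gB$.*

Let the graph be $g$-spread, and let the matrices $\widehat T_{\mathbf v,\beta}$ be within $1/M$ of the public ones. Let $X_{\mathbf v,\beta}$ be their upper right $m^t\times d$ blocks. Form a matrix $Z$ with columns indexed by $(\mathbf v,\beta)$ and rows indexed by $t$ words and $\beta'\in[d]$. Its entries are
$$(\varphi_1\otimes\dots\otimes\varphi_t)^\top X_{\mathbf v,\beta}\,e_{\beta'} .$$
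Its columns are the images of the $\widehat T_{\mathbf v,\beta}$ under one linear map. It therefore suffices to show that $\operatorname{rank}Z\ge dg^t$.

Call an entry *pinned* in either of two cases:

1. All $\varphi_j$ equal $o$.
2. For some $j$, we have $\varphi_1=\dots=\varphi_{j-1}=o$ and $\varphi_j$ points to $v_j$.

In both cases (9) shows that $\varphi_1\otimes\dots\otimes\varphi_t$ annihilates every $G_i(z)$. By (1), a pinned entry is then within $2^{dt/2}H/M$ of its public value. That value is $\mathbf 1\{\beta=\beta'\}$ in the first case and $0$ in the second. Put
$$\tau_j=\tfrac12\,4^{-(d+1)(t-j)},\qquad0\le j\le t .$$
The number of entries and $1/\tau_0$ are moderate. For our choice of $M$, the array of all deviations of pinned entries thus has Euclidean norm at most $\tau_0$.

For $\mathbf u\in[N]^j$, let $Z^{\mathbf u}$ be the submatrix of $Z$ with the columns in which $\mathbf v$ begins with $\mathbf u$, and the rows in which $\varphi_1=\dots=\varphi_j=o$. We claim that
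$$Z^{\mathbf u}\text{ has at least }dg^{t-j}\text{ singular values }\ge\tau_j.\tag{11}$$
For $j=t$ this matrix is within $\tau_0\le1/2$ of $I_d$, so the claim holds.

Assume (11) for some $j\ge1$. Fix $\mathbf u\in[N]^{j-1}$ and put $B=dg^{t-j}$. Let $V$ be the span of the right singular vectors of $Z^{\mathbf u}$ with singular values at least $\tau_{j-1}$. Let $\Pi$ be the orthogonal projection on $V$, so that
$$\|Z^{\mathbf u}(I-\Pi)\|_2\le\tau_{j-1}.$$
Let $Z_\varphi$ consist of the rows of $Z^{\mathbf u}$ with $\varphi_j=\varphi$. Its defining formula is linear in $\varphi$.

For each vertex $v$, the induction hypothesis gives a $B$ dimensional space of vectors $h$, supported on the columns beginning with $(\mathbf u,v)$, on which $\|Z_oh\|\ge\tau_j\|h\|$. Let $V_v$ be its image under $\Pi$. For such $h$,
$$\|Z_o\Pi h\|\ge(\tau_j-\tau_{j-1})\|h\|\ge\tfrac12\tau_j\|h\| .$$
So $\dim V_v=B$, and $Z_o$ is injective on $V_v$. If $\varphi$ points to $v$, the entries of $Z_\varphi$ in these columns are pinned with public value $0$. Hence
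$$\|Z_\varphi\Pi h\|\le(\tau_0+\tau_{j-1})\|h\|\le2\tau_{j-1}\|h\|\le4^{-d}\|Z_o\Pi h\| .$$
By (7), Lemma 2 applies and gives $\dim V>gB$. This proves (11) for $j-1$. The case $j=0$ is (N).

**Choice of parameters.** For part (a), fix $t$ and let $q$ grow. Then $r=g^{1+o(1)}$ and $s\ge g^{t+1}$. For a large constant $q$ we therefore have $s\ge r^{t+1-\varepsilon}$, and $M$ is polynomial in $N$. Lemma 1 proves (a).

For part (b), fix $q$ with $g\ge4q^A$, and take $t=\lceil(\log N)^{1/\varepsilon}\rceil$. With constants now depending on $q$, we have $d=O(t)$ and
$$\log p=O(t^2\log N)=O(t^{2+\varepsilon}).$$
Hence $(\log p)^{1/2-\varepsilon}=o(t)$. For large $N$,
$$r^A\,2^{(\log p)^{1/2-\varepsilon}}\le(7d)^Aq^{At}2^t\le g^t\le s .$$
The running time $M^{O(t)}$ in Lemma 1 is quasi-polynomial in $N$. This proves (b). ∎

The use of identity blocks together with tensor products in this proof was suggested by the fractional Haemers bound of Bukh and Cox [16].

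### Proof of Lemma 2

We first put the subspaces in isotropic position, a device that Forster [15] used for rank lower bounds. We then run a matrix multiplicative weights argument as in [17].

Suppose $\dim V\le gB$. For a nonzero subspace $U\subset V$ put
$$\rho(U)=\frac{\sum_v\pi_v\dim(U\cap V_v)}{\dim U}.$$
Among the maximizers of $\rho$, choose $U$ of least dimension. Then $\rho(U)\ge\rho(V)\ge1/g$, and every nonzero proper subspace of $U$ has strictly smaller $\rho$.

This strict inequality implies that $U$ has an inner product for which the orthogonal projections $P_v$ on $U\cap V_v$ satisfy
$$\sum_v\pi_vP_v=\rho(U)\,I.\tag{12}$$
This is the theorem that a simple Brascamp–Lieb datum is equivalent to a geometric one [14]. It is applied to the restriction maps $U^*\to(U\cap V_v)^*$ with exponents $\pi_v/\rho(U)$, omitting the trivial terms.

Restrict all the maps $Z_\varphi$ to $U$, and take operator norms in this inner product. Some $U\cap V_v$ is nonzero, so $\|Z_o\|_2>0$.

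Starting from $o$, we replace the $d$ letters one at a time and choose vertices $v_1,\dots,v_d$. After $k$ steps put
$$A_k=\sum_{i\le k}P_{v_i},\qquad\omega=\frac{e^{-A_k}}{\operatorname{Tr}e^{-A_k}} .$$
The numbers $\operatorname{Tr}(\omega P_v)$ lie in $[0,1]$, and by (12) their $\pi$-mean is at least $1/g$. The vertices with $\operatorname{Tr}(\omega P_v)\ge1/(2g)$ therefore have mass at least $1/(2g)$. As the graph is $g$-spread, they contain both ends of an edge $e$.

By (8), the current word is the sum of the two words obtained by replacing its $(k+1)$-st letter with $f_{e,v}$, $v\in e$. For one of these, the norm of $Z_\varphi$ is at least half of its current value. Make that replacement, and let $v_{k+1}$ be the corresponding end of $e$. The Golden–Thompson inequality gives
$$\operatorname{Tr}e^{-A_{k+1}}\le\operatorname{Tr}e^{-A_k}\Bigl(1-(1-e^{-1})\operatorname{Tr}(\omega P_{v_{k+1}})\Bigr)\le e^{-1/(4g)}\operatorname{Tr}e^{-A_k}.$$

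After $d$ steps, $\operatorname{Tr}e^{-A_d}\le gBe^{-d/(4g)}\le e^{-1}$, so $A_d\succeq I$. The final word $\varphi$ points to each of $v_1,\dots,v_d$. Therefore
$$4^{-d}\|Z_o\|_2^2\le\|Z_\varphi\|_2^2\le\|Z_\varphi A_dZ_\varphi^*\|_2\le\sum_{k=1}^d\|Z_\varphi P_{v_k}\|_2^2\le d\,16^{-d}\|Z_o\|_2^2 .$$
This gives $4^d\le d$, a contradiction. ∎

### Proof of Theorem 3

Write $W_k=T_k^{1/2}S_kT_k^{1/2}=G_kG_k^\top/n$, where the $G_k$ are independent standard Gaussian $p\times n$ matrices. By [18, Theorem II.13], $W_k\succeq I/4$ except with probability $e^{-cn}$. With probability at least $0.99$ this holds for all $k$.

Put $f(x)=1/\max(x,1/4)$ and $\vartheta=(n-p-1)/n$. On this event $\widetilde Y$ equals the matrix $\bar Y$ with columns $\vartheta\,T_k^{1/2}f(W_k)T_k^{1/2}$.

By orthogonal invariance, $\mathbb Ef(W_k)=bI$ for a scalar $b$. Since $\mathbb EW_k^{-1}=I/\vartheta$, the Cauchy–Schwarz inequality gives
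$$0\le\vartheta^{-1}-b\le\mathbb E\bigl[(W_k^{-1})_{11}\mathbf 1\{W_k\not\succeq I/4\}\bigr]\le Ce^{-cn/2}.$$
Hence $\|\mathbb E\bar Y-Y\|_F\le Ce^{-cn/2}\kappa\sqrt{pK}\le\kappa/\sqrt n$.

The function $x\mapsto f(x^2)$ is $16$-Lipschitz, and so it is $16$-Lipschitz on symmetric matrices in Frobenius norm. Apply it to the symmetric dilation of $G_k/\sqrt n$. This shows that $G_k\mapsto f(W_k)$ is $C/\sqrt n$-Lipschitz. For unit vectors $a\in\mathbb R^l$ and $w\in\mathbb R^K$, the variable $a^\top\bar Yw$ is thus a $C\kappa/\sqrt n$-Lipschitz function of $(G_1,\dots,G_K)$.

Gaussian concentration and a union bound over $1/4$-nets of the two spheres now give
$$\|\widetilde Y-Y\|_2\le C\kappa\sqrt{(l+K)/n}$$
with probability at least $0.9$. Finally, $\widehat Y-Y$ has rank at most $2r$ and spectral norm at most $2\|\widetilde Y-Y\|_2$. ∎

### Proof of Theorem 4

The proof rests on a packing bound which holds in every Euclidean norm.

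**Lemma 3.** *Equip $\mathbb R^{l\times K}$ with any Euclidean norm, and let $\operatorname{rank}Y\le r$. A $\delta$-separated set of matrices of rank at most $r$, all within distance $j\delta$ of $Y$, has at most $2^D(2j+1)^{2D}$ elements.*

By [18, Theorem II.13], $Y\in\mathcal C$ with probability at least $0.99$. Condition on a first subsample for which this holds. Put $\delta=\sqrt{D/m}$, and let $\ell(Y')$ be the likelihood of the second subsample.

On $\{I/2\preceq A\preceq2I\}$, the Hessian of $-\log\det A$ lies between $1/4$ and $4$ times the identity. For $Y'\in\mathcal C$, the Gaussian formulas for the divergence and the Hellinger affinity therefore give
$$\mathbb E\log\frac{\ell(Y)}{\ell(Y')}\le m|Y'-Y|^2,\qquad\mathbb E\sqrt{\frac{\ell(Y')}{\ell(Y)}}\le e^{-m|Y'-Y|^2/64}.\tag{13}$$

Some candidate $Y^0$ lies within $\delta$ of $Y$. The negative part of $\log(\ell(Y)/\ell(Y^0))$ has mean at most $1$, so its positive part has mean at most $D+1\le2D$. By Markov's inequality, with probability at least $0.99$,
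$$\ell(\widehat Y)\ge\ell(Y^0)\ge e^{-200D}\ell(Y).$$

Group the candidates into shells $j\delta<|Y'-Y|\le(j+1)\delta$. By (13) and Lemma 3, the probability that a candidate in some shell with $j\ge j_0$ reaches this likelihood is at most
$$\sum_{j\ge j_0}\Bigl(2(2j+3)^2e^{100-j^2/64}\Bigr)^D\le0.01$$
for an absolute constant $j_0$. Thus $|\widehat Y-Y|\le j_0\delta$ with probability at least $0.97$. Since $A_k(Y)\succeq I/2$,
$$\mathcal L(\widehat Y,Y)\le4|\widehat Y-Y|^2\le4j_0^2D/m .\qquad∎$$

### Proof of Lemma 3

Extend the norm to a Hermitian norm on $\mathbb C^{l\times K}$. The complex matrices of rank at most $r$ form an irreducible variety $\mathcal V$ of dimension $D$.

Its degree is at most $2^D$. Indeed, a generic affine subspace of codimension $D$ meets $\mathcal V$ in $\deg\mathcal V$ points. Their preimage under the factorization map $(U,Z)\mapsto UZ$ has at least that many components. It is cut out by $D$ quadrics, so by Bézout's inequality it has at most $2^D$ irreducible components.

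We use the classical volume bounds for complex algebraic sets [19]. For $x\in\mathcal V$ and $R>0$,
$$1\le\frac{\operatorname{vol}_{2D}\bigl(\mathcal V\cap B(x,R)\bigr)}{\pi^DR^{2D}/D!}\le\deg\mathcal V ,$$
where the left inequality is Lelong's. They hold in any Hermitian norm, since a linear change of variables preserves the degree.

The open balls of radius $\delta/2$ around the separated points are disjoint and lie in $B(Y,(j+\frac12)\delta)$. Comparing the volumes of their intersections with $\mathcal V$ proves the lemma. ∎

## References

[1] I. Soloveychik and A. Wiesel, "Joint inverse covariances estimation with mutual linear structure," arXiv:1511.06462, 2015.

[2] I. Soloveychik and A. Wiesel, "Joint covariance estimation with mutual linear structure," *IEEE Trans. Signal Process.*, 2016.

[3] J. Guo, E. Levina, G. Michailidis, and J. Zhu, "Joint estimation of multiple graphical models," *Biometrika*, 2011.

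[4] P. Danaher, P. Wang, and D. M. Witten, "The joint graphical lasso for inverse covariance estimation across multiple classes," *J. Roy. Statist. Soc. B*, 2014.

[5] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," *COLT*, 2014; arXiv:1402.1918.

[6] N. Gillis and F. Glineur, "Low-rank matrix approximation with weights or missing data is NP-hard," *SIAM J. Matrix Anal. Appl.*, 2011.

[7] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, 1996.

[8] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz, "Computational limits for matrix completion," *COLT*, 2014.

[9] D. Chawin and I. Haviv, "New hardness results for low-rank matrix completion," arXiv:2506.18440, 2025.

[10] V. Guruswami, X. Ren, and S. Tang, "Strong inapproximability for a promise rank problem," arXiv:2605.11545, 2026.

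[11] M. Law, Y. Ritov, R. Zhang, and Z. Zhu, "Rank-constrained least-squares: Prediction and inference," arXiv:2111.14287, 2021.

[12] T. J. Schaefer, "The complexity of satisfiability problems," *STOC*, 1978.

[13] S. Huang, "Improved hardness of approximating chromatic number," arXiv:1301.5216, 2013.

[14] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, 2008.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, 2002.

[16] B. Bukh and C. Cox, "On a fractional version of Haemers' bound," *IEEE Trans. Inf. Theory*, 2019.

[17] S. Arora and S. Kale, "A combinatorial, primal-dual approach to semidefinite programs," *J. ACM*, 2016.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

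[19] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.
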